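# A SHORT PROOF OF THE DOUBLING BOUND FOR EQUIVARIANT TWO-LAYER NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant architectures constrain their hidden layers, and it is natural to ask how many extra channels this costs. The paper *Intrinsic Computational Complexity of Equivariant Neural Networks* answers the question for invariant two-layer ReLU networks: a factor of two suffices, both for group averaging and for layer-wise equivariance. This paper gives a short, self-contained proof, valid for every finite group, every real representation, and every output dimension. The channels are split into two classes. (1) If the network already contains every translate of a channel's line, the channel is averaged, which creates no new line. (2) The other channels sum to a linear map, so only their weight vectors need to be averaged, which creates no additional channel. The proof also covers cancellation between opposite channels, a case missed by the original counting argument.

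## 1 INTRODUCTION

A neural network can compute an invariant function even though its layers are not equivariant. Averaging the network over the group $G$ makes the symmetry explicit, but multiplies the width by $|G|$. The main theorem of Anonymous (n.d.), called the *source paper* below, says that a factor of two is enough for two-layer ReLU networks once channels of the same direction are merged.

This paper proves that theorem at full strength, namely Theorems 4.2 and 4.4 and Corollary 4.6 of the source paper.

The original argument defines a feature gap as the expected jump of the derivative across a hyperplane. It computes this gap, proves that it is additive, and counts the hyperplanes where it is nonzero. To relate the two equivariant architectures, it uses an orbit partition, quotient representations, two lemmas on representations that commute with ReLU, and a normal form for layer-wise equivariant networks.

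The proof here replaces these tools with one formula. A test on the first-layer weights splits the network as $F=A+B$. The group permutes the lines spanned by the weights of $A$, and $B$ turns out to be linear. Let $\mathcal Q$ denote group averaging and $P$ the mean of the matrices by which $G$ acts. Then

$$F=\mathcal QA+B\circ P .$$

The first term uses at most two directions for each line of $A$. The second uses at most one direction for each channel of $B$. This gives the bound, and collecting equal terms gives the layer-wise equivariant network.

Some treatment of $B$ is necessary. The original proof takes every channel to produce a hyperplane of nonlinearity, but two opposite channels can sum to a linear function. Example 4.5 shows that averaging the whole network can then exceed the bound by an arbitrarily large factor.

## 2 RELATED WORK

**The doubling bound.** The theorem, the complexity measure, and the tight example are due to the source paper. Chen et al. (2026) also give the doubling bound. They approach it through boundary hyperplanes, symmetric sets of channel vectors, and orbits of directions, and they observe that a linear function remains once all boundary hyperplanes are removed. I have not examined the last step of their argument, so Example 4.5 is a comment on the source paper only. The principle that the group permutes the hyperplanes of nonlinearity appears in both papers, and it underlies Step 1 below.

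**Structure of ReLU networks.** Two further streams of work are relevant.

(1) *Uniqueness of parameters.* Redundancies in shallow ReLU networks are studied by Petzka et al. (2020), Dereich & Kassing (2021), and Ramakrishnan (2026). Detecting a channel by non-differentiability is standard in this subject, as is the role of the identity $\sigma(t)-\sigma(-t)=t$. Lemma 5.1 is a known fact of this kind and is reproved for completeness.

(2) *From invariance to layer-wise equivariance.* The closest structural result is that of Agrawal & Ostrowski (2022). For scalar outputs and finite orthogonal groups, they write a shallow network in a canonical form with a separate linear term, and describe invariance by signed permutations of the channels. Bökman & Kahl (2023) and Shahverdi et al. (2026) derive layer-wise equivariance under non-degeneracy or identifiability assumptions.

The contribution here is the split $F=A+B$ together with the reuse of the channels of $B$ to compute $B\circ P$. It needs no canonical form and no non-degeneracy assumption. Averaging matrices to obtain fixed vectors, and averaging a norm to make it invariant, are classical devices (see Serre, 1977).

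## 3 PRELIMINARIES

Throughout, $G$ is a finite group and $\rho:G\to\mathrm{GL}(\mathbb R^n)$ is a representation, not necessarily orthogonal. A function $F:\mathbb R^n\to\mathbb R^d$ is *invariant* if $F\circ\rho_g=F$ for all $g\in G$. A nonzero vector $\alpha$ has *direction* $\alpha/\|\alpha\|$ and spans the *line* $\mathbb R\alpha$. Each line carries two directions.

The ReLU is $\sigma(t)=(t+|t|)/2$, applied to vectors entrywise. Write $\sigma_\alpha(x)=\sigma(\langle\alpha,x\rangle)$. Then $\sigma_{c\alpha}=c\,\sigma_\alpha$ for $c\ge0$, and $\sigma_\alpha\circ M=\sigma_{M^T\alpha}$ for every $n\times n$ matrix $M$.

Define

$$\mathcal Qf=\frac1{|G|}\sum_{g\in G}f\circ\rho_g,\qquad P=\frac1{|G|}\sum_{g\in G}\rho_g .$$

If $f$ is invariant, then $\mathcal Qf=f$. If $f$ is linear, then $\mathcal Qf=f\circ P$. Since $P\rho_g=P$, every vector $P^T\alpha$ is fixed by every $\rho_g^T$.

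## 4 MAIN RESULTS

This section recalls the setting of the source paper and states the theorem. It then records some complementary facts, none of which is used in the proof of the theorem.

### 4.1 PROBLEM SETTINGS AND MEASUREMENTS

**Unconstrained networks (TNs).** A TN of width $r$ computes

$$F(x)=W^{(2)}\sigma(W^{(1)}x)=\sum_{i=1}^r\beta_i\sigma_{\alpha_i}(x),$$

where the weights $\alpha_i\in\mathbb R^n$ and coefficients $\beta_i\in\mathbb R^d$ are nonzero. Each summand is a *channel*. Zero channels arising in a construction are deleted, and the empty network computes $0$.

**Layer-wise equivariant networks (TENs).** A TEN is a TN with a representation $\psi$ of $G$ on its hidden layer such that, for all $g\in G$,

$$\psi_gW^{(1)}=W^{(1)}\rho_g,\qquad \psi_g\circ\sigma=\sigma\circ\psi_g,\qquad W^{(2)}\psi_g=W^{(2)} .$$

**Group-averaging networks (TGNs).** A TGN is the average of a TN, regarded as the following network of width $r|G|$:

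$$\mathcal Q\Big[\sum_{i=1}^r\beta_i\sigma_{\gamma_i}\Big]=\frac1{|G|}\sum_{i=1}^r\sum_{g\in G}\beta_i\sigma_{\rho_g^T\gamma_i}. \tag{1}$$

**Definition 4.1** (Intrinsic computational complexity). The intrinsic computational complexity of a network, or *complexity* for short, is the number of distinct directions among its weights. Its *empirical* computational complexity is its width.

### 4.2 EXPRESSIVITY AND THE UPPER BOUND FOR TENS AND TGNS

**Theorem 4.2.** *Let $F:\mathbb R^n\to\mathbb R^d$ be an invariant function computed by a TN of complexity $m$. Then $F$ is computed by a TEN and by a TGN such that:*

*(1) the two networks have the same complexity $\mathcal C$;*

*(2) $\mathcal C\le 2m$;*

*(3) the width of the TEN is exactly $\mathcal C$.*

*The TGN can be written as $F=\sum_{j}u_j\sum_{g\in G}\sigma_{\rho_g^Tv_j}$ with $\|u_j\|=1$ and $v_j\neq0$.*

Parts (1), (2), and (3) give, respectively, Theorem 4.2, Theorem 4.4, and Corollary 4.6 of the source paper. The complete proof is in Section 5.

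The two architectures also agree at the optimum.

**Proposition 4.3.** *Averaging a TEN gives a TGN with the same output function and the same directions. For $F$ as in Theorem 4.2, the least complexity of a TGN, the least complexity of a TEN, and the least width of a TEN computing $F$ are equal.*

The proof is in Appendix A.1.

### 4.3 CAN THE BOUND OR THE CONSTRUCTION BE IMPROVED?

The factor two is optimal, and part (3) has no analogue for TGNs. The source paper's example shows both facts.

**Example 4.4.** *Let $G$ be the group of order four generated by $-I$ and the coordinate swap on $\mathbb R^2$. The TN $\sigma(x_1)+\sigma(-x_2)+\sigma(x_2-x_1)$ has complexity $3$ and an invariant output. Every TEN or TGN with this output has complexity at least $6$, and every such TGN has width at least $8$.*

Nor can the construction be replaced by plain averaging.

**Example 4.5.** *Let $G$ be the group of cyclic coordinate shifts on $\mathbb R^n$, with $n\ge3$, and let $\mathbf 1=(1,\dots,1)^T$. The TN*

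$$\sigma_{e_1}-\sigma_{-e_1}+\sigma_{\mathbf 1-e_1}-\sigma_{e_1-\mathbf 1}$$

*has complexity $4$ and computes the invariant function $\langle\mathbf 1,x\rangle$. Its average has complexity $4n$. The construction of Section 5 gives complexity $2$.*

Both examples are verified in Appendix A.2. The second contradicts two auxiliary assertions of the source paper: that a TGN of complexity $\mathcal C$ has at least $\mathcal C/2$ hyperplanes of nonlinearity, and that all TENs and TGNs with the same output have equal complexity. Proposition 4.3 is a correct replacement for the latter. The source paper's Theorem 4.4 asserts the existence of a small representation, and it is true as stated.

### 4.4 DEPENDENCE ON THE GROUP

The source paper also states a qualitative no-free-lunch principle, which relates cost to the size of the group. That informal statement is not claimed here, but Step 1 of Section 5.2 yields a precise two-layer version. If a TN of complexity $m$ has an invariant output and a line $L$ satisfies $\sum_{\alpha_i\in L}\|\alpha_i\|\beta_i\ne0$, then

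$$m\ge|\{\rho_g^TL:g\in G\}|.$$

The relevant quantity is the size of an orbit rather than $|G|$. For example, the single channel $\sigma_{\mathbf 1}$ is invariant under all $n!$ coordinate permutations.

## 5 PROOFS

This section proves Theorem 4.2 in full.

### 5.1 TWO ELEMENTARY LEMMAS

The first lemma says that absolute values on different lines cannot cancel.

**Lemma 5.1.** *Suppose that a finite sum $\sum_i\beta_i|\langle\alpha_i,x\rangle|$ vanishes for all $x\in\mathbb R^n$. Then, for every line $L$, so does the subsum over those $i$ with $\alpha_i\in L$.*

*Proof.* Let $a$ be a unit vector in $L$. The subsum equals $c\,|\langle a,x\rangle|$, where $c=\sum_{\alpha_i\in L}\|\alpha_i\|\beta_i$. A real vector space is not a finite union of proper subspaces, so some $y\in a^\perp$ has $\langle\alpha_i,y\rangle\neq0$ for all $\alpha_i\notin L$. Put $x=y+ta$. The terms with $\alpha_i\notin L$ are affine in $t$ near $0$, and hence so is $c|t|$. Therefore $c=0$. ∎

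The second lemma says that collecting equal terms in a TGN produces a TEN.

**Lemma 5.2.** *The output of a TGN of complexity $C$ is computed by a TEN of width at most $C$ whose weights have distinct directions and are permuted by every $\rho_g^T$.*

*Proof.* Every $\rho_h^T$ preserves the norm $N(w)=\sum_g\|\rho_g^Tw\|$. In (1), move positive factors into the $\beta_i$ so that $N(\gamma_i)=1$. Weights of the same direction are now equal. Collecting them writes the output as

$$\sum_{w\in\Gamma}b_w\sigma_w,\qquad\text{where}\quad b_w=\frac1{|G|}\sum_{(i,g):\,\rho_g^T\gamma_i=w}\beta_i,\qquad \Gamma=\{w:b_w\neq0\},$$

and $|\Gamma|\le C$. The substitution $g\mapsto gh$ gives $b_{\rho_h^Tw}=b_w$. In particular, $\rho_h^T$ permutes $\Gamma$.

On the hidden space $\mathbb R^\Gamma$, set

$$(W^{(1)}x)_w=\langle w,x\rangle,\qquad W^{(2)}z=\sum_{w\in\Gamma}b_wz_w,\qquad(\psi_gz)_w=z_{\rho_g^Tw}.$$

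Since $\rho_h^T\rho_g^T=\rho_{gh}^T$, the map $\psi$ is a permutation representation, so it commutes with $\sigma$. The identity $\langle\rho_g^Tw,x\rangle=\langle w,\rho_gx\rangle$ gives $\psi_gW^{(1)}=W^{(1)}\rho_g$. The identity $b_{\rho_g^Tw}=b_w$ gives $W^{(2)}\psi_g=W^{(2)}$. ∎

### 5.2 PROOF OF THEOREM 4.2

Merge channels of the same direction to write $F=\sum_{i=1}^m\beta_i\sigma_{\alpha_i}$ with all $\alpha_i\ne0$. It does no harm if some $\beta_i$ is now zero.

Let $\mathcal L=\{\mathbb R\alpha_1,\dots,\mathbb R\alpha_m\}$. Call $L\in\mathcal L$ *complete* if its whole orbit $\{\rho_g^TL:g\in G\}$ lies in $\mathcal L$. Every line in such an orbit is then complete. Let $I$ be the set of indices $i$ for which $\mathbb R\alpha_i$ is complete, and split

$$F=A+B,\qquad A=\sum_{i\in I}\beta_i\sigma_{\alpha_i},\qquad B=\sum_{i\notin I}\beta_i\sigma_{\alpha_i}.$$

**Step 1. $B$ is linear.** The function $F(x)+F(-x)=\sum_i\beta_i|\langle\alpha_i,x\rangle|$ is invariant. Thus, for all $g$ and $x$,

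$$\sum_{i=1}^m\beta_i|\langle\alpha_i,x\rangle|-\sum_{i=1}^m\beta_i|\langle\rho_g^T\alpha_i,x\rangle|=0. \tag{2}$$

If $L\in\mathcal L$ is not complete, choose $g$ with $(\rho_g^T)^{-1}L\notin\mathcal L$. Then no $\rho_g^T\alpha_i$ lies on $L$, so Lemma 5.1 applied to (2) gives

$$\sum_{\alpha_i\in L}\beta_i|\langle\alpha_i,x\rangle|=0 .$$

Summing over all such $L$ and using $\sigma(t)=(t+|t|)/2$ yields $B(x)=\frac12\sum_{i\notin I}\beta_i\langle\alpha_i,x\rangle$.

**Step 2. Average and count.** Since $F$ is invariant and $B$ is linear,

$$F=\mathcal QA+B\circ P=\frac1{|G|}\sum_{i\in I}\sum_{g\in G}\beta_i\sigma_{\rho_g^T\alpha_i}+\sum_{i\notin I}\beta_i\sigma_{P^T\alpha_i}. \tag{3}$$

Each $P^T\alpha_i$ is fixed by every $\rho_g^T$. Hence (3) is the TGN (1) with $\gamma_i=\alpha_i$ for $i\in I$ and $\gamma_i=P^T\alpha_i$ for $i\notin I$.

The weights in the first sum lie on complete lines, and there are at most $|I|$ such lines. The second sum has $m-|I|$ terms. The complexity of this TGN is therefore at most

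$$2|I|+(m-|I|)\le2m .$$

Lemma 5.2 now gives a TEN $F=\sum_{w\in\Gamma}b_w\sigma_w$ whose width and complexity both equal $\mathcal C=|\Gamma|\le2m$. Because $G$ permutes $\Gamma$, the average of this TEN is a TGN of complexity exactly $\mathcal C$. It takes the stated form with $u_w=b_w/\|b_w\|$ and $v_w=\|b_w\|\,w/|G|$. ∎

## 6 CONCLUSION

The doubling bound follows from the identity $F=\mathcal QA+B\circ P$. Channels on complete lines cost at most twice their number, because a line has two directions. The remaining channels cost at most their own number, because their sum is linear. The construction is explicit and covers the cancellations for which plain averaging exceeds the bound.

## REFERENCES

Devanshu Agrawal and James Ostrowski. A classification of $G$-invariant shallow neural networks. *Neural Information Processing Systems (NeurIPS)*, 2022. arXiv:2205.09219.

Anonymous. Intrinsic computational complexity of equivariant neural networks. Manuscript under double-blind review, n.d.

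Georg Bökman and Fredrik Kahl. Investigating how ReLU-networks encode symmetries. *Neural Information Processing Systems (NeurIPS)*, 2023. arXiv:2305.17017.

Yuzhu Chen, Tian Qin, Xinmei Tian, Fengxiang He, and Dacheng Tao. Drawback of enforcing equivariance and its compensation via the lens of expressive power. *Transactions on Machine Learning Research*, 2026. arXiv:2512.09673.

S. Dereich and S. Kassing. On minimal representations of shallow ReLU networks. arXiv:2108.05643, 2021.

Charles Godfrey, Davis Brown, Tegan Emerson, and Henry Kvinge. On the symmetries of deep learning models and their internal representations. *Neural Information Processing Systems (NeurIPS)*, 2022.

Henning Petzka, Martin Trimmel, and Cristian Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. *Northern Lights Deep Learning Workshop*, 2020. doi:10.7557/18.5150.

Pranavkrishnan Ramakrishnan. A complete symmetry classification of shallow ReLU networks. arXiv:2604.14037, 2026.

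Jean-Pierre Serre. *Linear Representations of Finite Groups*. Springer, 1977.

Vahid Shahverdi, Giovanni Luca Marchetti, Georg Bökman, and Kathlén Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

## A APPENDIX

This appendix proves the complementary statements of Section 4.

### A.1 PROOF OF PROPOSITION 4.3

The invertible matrices that commute with ReLU are known (Godfrey et al., 2022). The following check uses the same test vectors as the source paper.

In a TEN, each row $p$ of $\psi_g$ satisfies $\langle p,\sigma(z)\rangle=\sigma(\langle p,z\rangle)$ for all $z$. Taking $z=e_j$ gives $p_j\ge0$. Taking $z=e_j-e_k$ with $k\ne j$ gives $p_j=\sigma(p_j-p_k)$, so $p_j>0$ forces $p_k=0$. Since $\psi_g$ is invertible, each row has exactly one nonzero entry, and that entry is positive.

Row $i$ of $\psi_gW^{(1)}=W^{(1)}\rho_g$ now says that $\rho_g^T\alpha_i$ is a positive multiple of some $\alpha_j$. Averaging therefore preserves the set of directions. It also preserves the output, which is invariant by the three TEN identities.

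Among networks computing $F$, it follows that

$$\text{least TGN complexity}\le\text{least TEN complexity}\le\text{least TEN width}.$$

By Lemma 5.2, the last quantity is at most the first. ∎

### A.2 PROOFS FOR EXAMPLES 4.4 AND 4.5

**Example 4.4.** The three weights sum to zero, so

$$F(x)=\tfrac12\big(|x_1|+|x_2|+|x_1-x_2|\big),$$

which is invariant. If $\sum_i\beta_i\sigma_{\alpha_i}$ computes $F$, then adding its values at $x$ and $-x$ gives

$$\sum_i\beta_i|\langle\alpha_i,x\rangle|=|x_1|+|x_2|+|x_1-x_2| .$$

By Lemma 5.1, each of the lines $\mathbb Re_1$, $\mathbb Re_2$, and $\mathbb R(e_1-e_2)$ contains some $\alpha_i$. Since the group contains minus the identity, the directions of a TGN are closed under negation. By Proposition 4.3, so are those of a TEN. Either network therefore has at least six directions. The width of a TGN is a multiple of $|G|=4$, so it is at least eight. ∎

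**Example 4.5.** The identity $\sigma(t)-\sigma(-t)=t$ shows that the output is $\langle\mathbf 1,x\rangle$. The average of the network is

$$\frac1n\sum_{j=1}^n\big(\sigma_{e_j}-\sigma_{-e_j}+\sigma_{\mathbf 1-e_j}-\sigma_{e_j-\mathbf 1}\big),$$

and these $4n$ directions are distinct for $n\ge3$.

The original network has two lines, each with an orbit of size $n\ge3$, so neither is complete. Since $P^Te_1=\frac1n\mathbf 1$ and $P^T(\mathbf 1-e_1)=\frac{n-1}n\mathbf 1$, formula (3) returns $\sigma_{\mathbf 1}-\sigma_{-\mathbf 1}$, which has complexity two. ∎
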